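# How Small Can a Learned Index Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

On $n$ random keys stored in pages of size $B$, a learned index needs $O(n/B^2)$ space where a B⁺-tree needs $\Theta(n/B)$. We show that this quadratic law is the weakest case of a general phenomenon. For uniform keys we determine the smallest possible index, over all models and all assignments of keys to pages, in every fixed dimension. When a range query may read its output plus the usual boundary term, the optimal number of bits is $\Theta(n/B^2)$ on the line, $n\,e^{-\Theta(B^{2/3})}$ in the plane, and $n\,e^{-\Theta(B)}$ in higher dimensions, up to an additive $O(\log n)$. We also determine the whole trade-off between size and query overhead. On the line it passes through every power of $B$ above two and then becomes exponential. The upper bounds use piecewise linear models and a packed array, and they extend to unknown smooth densities. The proofs connect learned indexing to minimax grid matching.

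## 1. Introduction

A learned index replaces the directory of a classical index with a model that predicts where keys are stored (Kraska et al., 2018). Much of its appeal is that the model can be far smaller than the directory.

Ferragina, Lillo & Vinciguerra (2020) gave the first explanation of this fact. They observed that independent gaps between sorted keys form a random walk, which stays within distance $\varepsilon$ of a line for about $\varepsilon^2$ steps. With $\varepsilon=\Theta(B)$, a piecewise linear model such as the PGM-index (Ferragina & Vinciguerra, 2020) therefore needs $O(n/B^2)$ segments.

That result concerns one kind of model, one layout (the sorted array) and one dimension. It leaves open how large the advantage of a learned index can be. We answer this question for orthogonal range queries, with no restriction on the model or on the way keys are assigned to pages.

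**State of the art.** The theory of sorted arrays is now quite precise. Chen (2026) computed the constant in the quadratic law for optimal segments, and Chen & Zhang (2026) analysed recursive indexes built from them. Zeighami & Shahabi (2023) proved sublogarithmic query times. Lower bounds are known for the query time of certain model classes (Croquevielle et al., 2026), for encoding piecewise linear approximations (Ferragina & Lari, 2025), and for models that must be accurate on every dataset (Zeighami & Shahabi, 2024). None of these works obtains a model smaller than order $n/B^2$ that locates a random key within $O(1)$ pages.

In higher dimensions there are many designs, including the ZM-index (Wang et al., 2019), Flood (Nathan et al., 2020) and LISA (Li et al., 2020). We know of no counterpart of the quadratic law for them. Indexability theory (Hellerstein et al., 2002) studies which layouts support range queries, but does not charge for finding the pages.

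Moving keys to suit a model is a known idea. ALEX does so using empty slots (Ding et al., 2020). Hash tables with large buckets and two choices can be almost full (Dietzfelbinger & Weidling, 2007), but they give up range queries.

**Our contribution.** Suppose that a query whose volume corresponds to $v$ pages may read $O((1+v)^\gamma)$ pages beyond its output. The classical value is the boundary term $\gamma=1-1/d$, which a directory of $\Theta(n/B)$ words achieves. For uniform keys we prove the following matching bounds, up to an additive $O(\log n)$.

| Dimension | Overhead exponent | Optimal size in bits |
|---|---|---|
| $d=1$ | $\gamma=0$ (classical) | $\Theta(n/B^2)$ |
| $d=1$ | $0<\gamma<1/2$ | $\Theta\big(n/B^{(2-2\gamma)/(1-2\gamma)}\big)$ |
| $d=1$ | $1/2\le\gamma<1$ | $n\,e^{-\Theta(B)}$ |
| $d=2$ | $\gamma=1/2$ (classical) | $n\,e^{-\Theta(B^{2/3})}$ |
| $d=2$ | $1/2<\gamma<1$ | $n\,e^{-\Theta(B)}$ |
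| $d\ge3$ | $1-1/d\le\gamma<1$ | $n\,e^{-\Theta(B)}$ |

The role of dimension has a simple explanation. A cube of $L^d$ pages has a random surplus of about $\sqrt{BL^d}$ keys. About $BL^{d-1}$ keys can be passed across its boundary without hurting queries. On the line the surplus wins at $L\approx B$, which is the quadratic law. For $d\ge3$ the boundary wins, and only rare events need to be recorded. In the plane the two quantities scale alike, and the answer depends on all scales together.

The upper bound for $d\ge2$ and classical overhead uses the matching theorems of Leighton & Shor (1989) and Shor & Yukich (1991). For larger overheads we construct a sparse network of long links between pages. The lower bounds cannot be read off from the matching theorems, because the model depends on the data and a page may hold keys that are far apart. We prove them directly.

Section 4 shows that the one-dimensional upper bounds hold in the gap model of Ferragina et al. (2020) with light-tailed gaps. It also shows that packing keys in Hilbert or Z-order forces $\Omega(n/B^2)$ bits in every dimension.

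## 2. Preliminaries

Let $2\le B\le n$. The input $X$ consists of $n$ independent keys with density $f$ on $[0,1]^d$, and $X(U)$ is the number of keys in a set $U$. We call $f$ *$(\lambda,H,\alpha)$-smooth*, with $0<\alpha\le1$, if $1/\lambda\le f\le\lambda$ and $|f(x)-f(y)|\le H|x-y|^\alpha$. Uniform keys have $H=0$.

An *index* has two parts.

- The *builder* sees $X$. It puts each key on exactly one page, where pages are numbered and hold at most $B$ keys. It also outputs a *model* $Z$, a string from a fixed prefix-free set.
- The *predictor* sees only $Z$ and an axis-parallel cube $Q\subset\mathbb R^d$. It returns a finite set $\mathcal P(Z,Q)$ of pages, which must contain all the keys in $Q$.

The *size* of the index is $S=\mathbb E|Z|$. Computation, access to the model and empty slots are free. The essential requirement is that the model determines which pages to read. Without it, binary search would be an index of size zero.

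Put $v(Q)=n\operatorname{vol}(Q)/B$. For $A\ge1$, the index has *overhead* $(A,\gamma)$ if every cube $Q$ satisfies

$$\mathbb E\,|\mathcal P(Z,Q)|\le \frac{\mathbb E X(Q)}{B}+A\,(1+v(Q))^\gamma. \tag{1}$$

Throughout, $1-1/d\le\gamma<1$. Let $\kappa=2/3$ if $(d,\gamma)=(2,1/2)$, and $\kappa=1$ otherwise. For $c>0$ define

$$\Lambda_c(B)=\begin{cases}c\,B^{(2-2\gamma)/(1-2\gamma)}&\text{if }\gamma<1/2,\\ c\,\exp(cB^\kappa)&\text{if }\gamma\ge1/2.\end{cases}$$

The first case occurs only for $d=1$. Constants $c,C>0$ and those hidden in $O(\cdot)$ may depend on $d,\gamma,A,\lambda,\alpha$, but not on $n,B,H$.

We cut $[0,1]^d$ into $N$ congruent cubes, called *cells*, where $N$ is the power of $2^d$ such that $b=n/N\in[B,2^dB)$. We number the cells from zero along a Hilbert curve. An *aligned interval* is a set of cells $\{k2^i,\dots,(k+1)2^i-1\}$. Consecutive cells share a face, and the dyadic cubes are exactly the aligned intervals whose length is a power of $2^d$. We write $Q^+$ for the union of the cells that meet $Q$. It is a box with at most $v(Q)^{1/d}+2$ cells on each side.

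Finally, let $W_\infty(\mu,\nu)$ be the least $r$ such that $\mu$ can be transported to $\nu$ with no mass moving farther than $r$. We use the following results, in the form given by García Trillos & Slepčev (2015, Theorems 1.1 and 1.2). Part (a) is the Leighton–Shor and Shor–Yukich theorem.

**Fact 1.** *Let $d\ge2$ and let $\nu$ be the uniform measure on $[0,1]^d$.*

*(a) Let $\nu_k$ be the empirical measure of $k\ge2$ independent uniform points. With probability $1-O(k^{-2})$, we have $W_\infty(\nu_k,\nu)\le C(\log k)^{p}k^{-1/d}$, where $p=3/4$ for $d=2$ and $p=1/d$ for $d\ge3$.*

*(b) If a probability measure $\mu$ on $[0,1]^d$ has a density $g$ between $\lambda^{-2}$ and $\lambda^2$, then $W_\infty(\mu,\nu)\le C\|g-1\|_\infty$.*

## 3. Main Results

**Theorem 1.** *Fix $d\ge1$, $\gamma\in[1-1/d,1)$ and a sufficiently large constant $A$. For uniform keys and all $2\le B\le n$, the infimum $S^*$ of the sizes of indexes with overhead $(A,\gamma)$ satisfies*

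$$\frac{n}{\Lambda_C(B)}-C\log n\;\le\;S^*\;\le\;\frac{n}{\Lambda_c(B)}+C\log n .$$

Theorem 1 follows from the next three theorems. The first gives the upper bound for any smooth density. Its index knows $\lambda,H,\alpha$ but does not know $f$.

**Theorem 2.** *There is an index that, for every $(\lambda,H,\alpha)$-smooth density, has overhead $(O(1),\gamma)$ and size at most*

$$\frac{n}{\Lambda_c(B)}+O\Big(\big(1+(H^dn/B)^{1/(1+\alpha)}\big)\log n\Big).$$

*It stores the keys in an array with no empty slots, and its model is piecewise linear. For every input and every cube $Q$, it reads at most $X(Q^+)/B+O((1+v(Q))^\gamma)$ pages.*

For a fixed Lipschitz density, the second term is $O(\sqrt{n/B}\,\log n)$.

**Theorem 3.** *For uniform keys, every index with overhead $(A,\gamma)$ has $S\ge ne^{-CB}-C\log n$. If $d=1$ and $\gamma<1/2$, it also has $S\ge c\,n/B^{(2-2\gamma)/(1-2\gamma)}-C\log n$.*

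**Theorem 4.** *For uniform keys in the plane, every index with overhead $(A,1/2)$ has $S\ge n\exp(-CB^{2/3})-C\log n$.*

### 3.1. Proof of Theorem 2

Each cell owns a *bucket*, and the array lists the buckets in order. We move keys between buckets until the bucket sizes have a short description.

**Tiles.** Choose a small constant $\eta>0$ and then a large constant $B_0$. Let $M=2^h$ be the largest power of $2^d$ such that

$$M\le N,\qquad M\le e^{\eta B^\kappa},\qquad H\,(M/N)^{\alpha/d}\le\eta M^{-1/d}. \tag{2}$$

If there is none, or if $B<B_0$, put $M=1$. A *tile* is a dyadic cube of $M$ cells. The number of tiles is

$$N/M=O\big(1+Ne^{-\eta B^\kappa}+(H^dN)^{1/(1+\alpha)}\big).$$

Since $\log(MB)=O(\min(B,\log n))$, the claimed size allows $O(\log(MB))$ expected bits per tile.

We write integers in Elias code, which takes $O(\log(2+|z|))$ bits for $z$. The model stores $X(T)$ for each tile $T$, which is within the allowance by Jensen's inequality. If $M=1$, the keys stay in their own cells and nothing more is stored. For the size analysis we may therefore assume $M>1$.

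For an aligned interval $J$ of $|J|$ cells, put $m_J=n\int_Jf$. Bernstein's inequality gives

$$\Pr\big(|X(J)-m_J|\ge s\big)\le C\exp\Big(-c\min\Big(\frac{s^2}{B|J|},\,s\Big)\Big). \tag{3}$$

Call a tile *regular* if each of its cells contains between $b/(2\lambda)$ and $2\lambda b$ keys. For small $\eta$, a tile is irregular with probability $O(Me^{-cB})=O(M^{-2})$.

**Balancing along a graph.** Suppose that $G$ is a fixed graph on the cells, with bounded degree and no edges between tiles, such that

$$O\big((1+v(Q))^\gamma\big)\text{ edges of }G\text{ leave }Q^+\text{, for every cube }Q. \tag{4}$$

Real *targets* $t(x)$, one for each cell of a regular tile, are *feasible* if the keys of the tile can be split fractionally so that cell $x$ receives mass $t(x)$, with each key going only to cells within $G$-distance 2 of its own.

Feasible targets yield an actual layout. Consider the flow that sends one unit to each key, passes it on to the cells, and then collects it along a path through the cells in order. The path arcs carry the partial sums of $t$. By integrality of network flows, there is an integer flow in which each arc carries the floor or the ceiling of its value. Thus every key goes to a single bucket within distance 2, and every bucket boundary is within one position of the corresponding partial sum.

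The model stores each tile in one of two ways, indicated by a flag.

- A *balanced* tile is regular and is described by feasible targets.
- An *explicit* tile keeps its keys in their own cells and is described by all its cell counts.

The length of an explicit description has $L^2$ norm $O(M\log B)$. We will ensure that a tile is explicit with probability $O(M^{-2})$. By Cauchy–Schwarz, explicit descriptions then cost $O(\log B)$ expected bits per tile.

Given $Q$, the predictor reads the buckets of $Q^+$ and the buckets of balanced tiles within distance 2 of $Q^+$. These contain all the keys of $Q$. Any key in them that is outside $Q^+$ comes from a cell of a balanced tile within distance 4 of $Q^+$. By (4) there are $O((1+v(Q))^\gamma)$ such cells, each with $O(B)$ keys.

Because consecutive cells share a face, the buckets read form $O((1+v(Q))^\gamma)$ runs in the array. Each run costs $O(1)$ extra pages for rounding and page alignment. This proves the bound for every input. It implies (1), since $\mathbb EX(Q^+\setminus Q)=O(B(1+v(Q))^{1-1/d})$.

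It remains to choose $G$ and the targets.

**Case 1: $d\ge2$ and $\gamma=1-1/d$.** Join two cells of a tile when they touch. Then (4) holds. Use the constant targets $t(x)=X(T)/M$, which need no further bits. A tile is balanced if it is regular and these targets are feasible.

Condition on $X(T)=k$, where $Mb/(2\lambda)\le k\le2\lambda Mb$, and rescale $T$ to the unit cube. Its keys are independent with a density $g\in[\lambda^{-2},\lambda^2]$. By (2), $\|g-1\|_\infty\le C\eta M^{-1/d}$.

Using Fact 1(b), couple each key independently with a uniform point at distance at most $C\eta M^{-1/d}$. Apply Fact 1(a) to these points, noting that $p=1/(\kappa d)$. With probability $1-O(M^{-2})$, the keys can be transported to the uniform measure over a distance, measured in cell sides, of at most

$$C(\log k)^{1/(\kappa d)}B^{-1/d}+C\eta .$$

For $B\ge B_0$ we have $\log k\le2\eta B^\kappa$. The distance is then at most $C(2\eta)^{1/(\kappa d)}+C\eta$, which is less than 1 for small $\eta$. So mass moves only between touching cells, and the targets are feasible. This finishes Case 1.

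**A quantised model.** The remaining cases use variable targets. A *block of level $j$*, for $j<h$, is an aligned interval $J$ of $2^{j+1}$ cells, with halves $J_0$ and $J_1$. Put $D_J=X(J_0)-X(J_1)$. Given steps $q_j>0$, let $z_J$ be $D_J/q_j$ rounded towards zero. Starting from $t(T)=X(T)$, define

$$t(J_0)=\tfrac12\big(t(J)+q_jz_J\big),\qquad t(J_1)=\tfrac12\big(t(J)-q_jz_J\big) \tag{5}$$

for $j=h-1,\dots,j_0$. Within each aligned interval of $2^{j_0}$ cells, which we call a *group*, divide the target evenly. The model stores the integers $z_J$. Also put

$$j_*=h\ \text{ if }\gamma\ge\tfrac12,\qquad j_*=\min\Big(h,\Big\lfloor\frac{\log_2B}{1-2\gamma}\Big\rfloor\Big)\ \text{ if }\gamma<\tfrac12 .$$

**Case 2: $\gamma>1-1/d$.** Let $k_j=\lfloor(1-\gamma)j\rfloor$ and $\Delta=\lceil1/(1-\gamma)\rceil$. Let $j_0$ be the least integer with $2^{\gamma j_0}\ge4\Delta$, or $h$ if that is smaller.

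In $G$, each group is a clique. In addition, for each block $J$ of level $j\ge j_0$, we *link* $x$ to $x+2^j$ whenever $x\in J_0$ is an odd multiple of $2^{k_j}$. Since $k_j<j$, both endpoints are odd multiples of $2^{k_j}$. At most $\Delta$ levels share a value of $k_j$, so a cell lies on at most $\Delta$ links. The number of links between the halves of $J$ is

$$w_j=2^{j-k_j-1}\in\big[2^{\gamma j}/2,\ 2^{\gamma j}\big],\qquad\text{so }w_j\ge2\Delta .$$

To check (4), consider an aligned interval of $2^i$ cells with $i\ge j_0$. Only links of level at least $i$ can leave it. Their endpoints are multiples of $2^{k_i}$, so there are $O(2^{\gamma i})$ of them. For $i<j_0$ the same bound follows from bounded degree. A box with sides at most $\ell$ splits into maximal dyadic cubes, of which $O((\ell/2^s)^{d-1})$ have side $2^s\le\ell$. Since $d\gamma>d-1$, the number of edges leaving the box is

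$$\sum_{2^s\le\ell}O\big((\ell/2^s)^{d-1}2^{sd\gamma}\big)=O(\ell^{d\gamma}).$$

Set $\varphi=b/(2\lambda\Delta)$ and $q_j=\varphi w_j$. We claim that the targets (5) are feasible in every regular tile. As in the dyadic transport scheme of Ajtai et al. (1984), we process the levels from the top. When block $J$ is processed it holds mass $t(J)$. We send equal amounts along its $w_j$ links so that its halves hold $t(J_0)$ and $t(J_1)$.

We show by induction that no link carries more than $\varphi$. Fix $J$ of level $j$ and a higher level $i$. The links of level $i$ that touch $J$ all carry the same signed amount into $J$.

- If $k_i<j$, their endpoints are equally divided between $J_0$ and $J_1$.
- If $k_i\ge j$, their only possible endpoints in $J$ are the first cells of $J_0$ and $J_1$.

Hence the higher levels together have changed the difference between the two halves by at most $2\Delta\varphi$. The total amount to be sent inside $J$ is therefore at most

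$$\tfrac12\big(|D_J-q_jz_J|+2\Delta\varphi\big)\le\tfrac12(\varphi w_j+2\Delta\varphi)\le\varphi w_j,$$

which completes the induction.

A cell thus exports at most $\Delta\varphi=b/(2\lambda)$ in total, and by regularity it can supply this from its own keys. Each group ends with its target mass, which we spread evenly over the group. No mass crosses more than one link and one clique edge, so the claim holds. We balance every regular tile.

**Case 3: $d=1$ and $\gamma=0$.** Here we keep the keys sorted and need neither a graph nor explicit tiles. Use (5) in every tile, with $j_0=0$ and $q_j=B\,2^{-|j-j_*|/4}$. At any cell boundary, level $j$ contributes at most $q_j/2$ to the difference between the partial sum of targets and the true rank. The total error is $O(B)$. The predictor reads the predicted interval for $Q^+$, widened by $O(B)$ positions, which takes $X(Q^+)/B+O(1)$ pages.

**Size of the quantised model.** In Cases 2 and 3 we claim that every block $J$ of level $j\ge j_0$ satisfies

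$$\mathbb E|z_J|=O(4^{j-j_*}). \tag{6}$$

Put $\bar D_J=m_{J_0}-m_{J_1}$. By smoothness and (2),

$$|\bar D_J|\le C\eta B\,2^jM^{-1/d}\le C\eta B\,2^{\gamma j}.$$

For small $\eta$, this gives $|\bar D_J|\le q_j/2$ in Case 2, and also in Case 3 when $j\le j_*$. Whenever that inequality holds, $|z_J|\le2|D_J-\bar D_J|/q_j$. There are three situations.

- Let $\gamma\ge1/2$. Then (3) gives $\Pr(|z_J|\ge s)\le Ce^{-csB}$ for $s\ge1$. Hence $\mathbb E|z_J|=O(e^{-cB})=O(M^{-2})$, which implies (6).
- Let $\gamma<1/2$ and $j\le j_*$. By (3), $\|D_J-\bar D_J\|_p=O(\sqrt{B2^j})$ for each fixed $p$. With $\beta=(1-2\gamma)/4$, the choice of $j_*$ gives $\sqrt{B2^j}/q_j=O(2^{\beta(j-j_*)})$. Since $z_J$ is an integer, $|z_J|\le|z_J|^p$. Taking $p=2/\beta$ proves (6).
- Let $\gamma<1/2$ and $j>j_*$. Then $j_*<h$, so $B=\Theta(2^{(1-2\gamma)j_*})$. Thus $\mathbb E|z_J|\le(|\bar D_J|+C\sqrt{B2^j})/q_j=O(2^{j-j_*})$.

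For $j\ge j_*$ we write every $z_J$. By (6) each takes $O(1+j-j_*)$ expected bits, so these levels cost $O(N/2^{j_*})$ in total.

For the lower levels, in each aligned interval of $2^{j_*}$ cells we list only the nonzero $z_J$, followed by an end marker. An entry, including its level and position, takes $O(j_*-j+|z_J|)$ bits. The expected length of a list is

$$O(1)+\sum_{j<j_*}2^{j_*-j}\,O\big((j_*-j)\,4^{j-j_*}\big)=O(1).$$

The total is again $O(N/2^{j_*})$. This is $O(N/M)$ if $j_*=h$, and $O(n/B^{1+1/(1-2\gamma)})$ otherwise, as required.

Finally, the predicted position is a partial sum of targets or of explicit counts. As a function of the cell number it is piecewise linear, with $O(1)$ breakpoints for each tile, explicit cell and nonzero $z_J$. ∎

### 3.2. Proof of Theorem 3

For the lower bounds, rescale the domain to $[0,W]^d$ with $W^d=n/B$, so that $v(Q)=\operatorname{vol}(Q)$. For a region $\Sigma$ of the domain, let $X_\Sigma$ be the keys in it and let $\Pi_\Sigma$ be the law of a Poisson process of intensity $B$ on it. We measure what the model knows about $\Sigma$ by

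$$\delta_\Sigma=\mathbb E\,\mathrm{KL}\big(\operatorname{law}(X_\Sigma\mid Z)\,\big\|\,\Pi_\Sigma\big).$$

**Lemma 1.** *For disjoint regions $\Sigma_1,\dots,\Sigma_m$, we have $\sum_i\delta_{\Sigma_i}\le S\ln2+O(\log n)$.*

*Proof.* Relative entropy with respect to a product measure is superadditive. So, with $\Pi$ the Poisson law on the whole domain, the sum is at most

$$\mathbb E\,\mathrm{KL}(\operatorname{law}(X\mid Z)\,\|\,\Pi)=I(X;Z)+\mathrm{KL}(\operatorname{law}(X)\,\|\,\Pi).$$

The first term is at most $S\ln2$, because the models form a prefix-free set. The law of $X$ is $\Pi$ conditioned on having $n$ points, so the second term is $-\ln\Pr(\mathrm{Poisson}(n)=n)=O(\log n)$. ∎

To bound $\delta_\Sigma$ from below, we compare two laws for a triple $(Z,X_\Sigma,X'_\Sigma)$.

- In the *real* experiment, $X$ and $X'$ are two inputs, with their layouts, drawn independently given $Z$.
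- In the *ideal* experiment, $Z$ has the same law, the other two components have law $\Pi_\Sigma$, and all three are independent.

The relative entropy of the first law with respect to the second is $2\delta_\Sigma$. By Pinsker's inequality, every event $E$ determined by the triple and by independent auxiliary randomness satisfies

$$|{\Pr}_{\rm real}(E)-{\Pr}_{\rm ideal}(E)|\le\sqrt{\delta_\Sigma}. \tag{7}$$

Now let $\Sigma$ be a cube of volume $v\ge1$ inside the domain, and put $Y=B|\mathcal P(Z,\Sigma)|$. Correctness gives $Y\ge X(\Sigma)$, and (1) gives $\mathbb E(Y-X(\Sigma))\le2ABv^\gamma$. The same holds for $X'$. By Markov's inequality,

$${\Pr}_{\rm real}\big((Y-X(\Sigma))+(Y-X'(\Sigma))\le40ABv^\gamma\big)\ge0.9 . \tag{8}$$

For the first bound of the theorem, take $v=1$. Then $\mathbb EY\le3AB$, so $Y<6AB$ with probability at least $1/2$. For those values of $Z$, the event $X(\Sigma)\ge6AB$ has conditional probability zero. Under $\Pi_\Sigma$ it has probability $p\ge e^{-CB}$. Hence $\delta_\Sigma\ge-\frac12\ln(1-p)\ge p/2$. Apply Lemma 1 to $\lfloor W\rfloor^d\ge n/(2^dB)$ disjoint unit cubes.

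For the second bound, take intervals of length $v=(10^6A^2B)^{1/(1-2\gamma)}$. By (8), the event $|X(\Sigma)-X'(\Sigma)|\le40ABv^\gamma$ has real probability at least $0.9$. A Poisson variable of mean $\mu$ takes any given value with probability at most $\mu^{-1/2}$. So the ideal probability is at most $81ABv^\gamma/\sqrt{Bv}<0.1$, and (7) gives $\delta_\Sigma\ge0.64$. Apply Lemma 1 to $\lfloor n/(Bv)\rfloor$ disjoint intervals. ∎

### 3.3. Proof of Theorem 4

In the plane, the number of keys in a square fluctuates too little for the preceding argument. We instead find a curve with many more keys of $X$ below it and many more keys of $X'$ above it. One model can serve both inputs only if many pages straddle this curve. The guarantee for square queries will show that few do.

The first lemma adapts the multiscale triangle construction behind the lower bound of Leighton & Shor (1989); see also Talagrand (2021). We need the additional property (b), so we give a full proof. All diameters are in the $\ell_\infty$ norm.

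**Lemma 2.** *Let $L=64^r$, where the integer $r$ exceeds an absolute constant. Let $X,X'$ be independent Poisson processes of intensity $B$ on $\Sigma=[0,L)^2$, and put $\xi=X-X'$. From $X$, $X'$ and independent randomness, one can construct a partition $\Sigma=U\cup V$ such that:*

*(a) with probability at least $0.9$, $\ \xi(U)-\xi(V)\ge\sqrt B\,L\,r^{3/4}/7$;*

*(b) each fixed set $F\subset\Sigma$ meets both $U$ and $V$ with probability at most $4\operatorname{diam}(F)/L$.*

*Proof.* Put $a=r^{-1/2}$ and $\ell_j=L8^{-j}$, and choose $u$ uniformly in $[L/4,3L/4]$. Start with $g_0=0$. For $j=0,\dots,r-1$, divide $[0,L)$ into intervals $I$ of length $\ell_j$. The *core* of $I$ is

$$K_I=\{(x,y):x\text{ is in the middle half of }I,\ |y-u-g_j(x)|<a\ell_j/8\}.$$

Let $s_I$ be the sign of $\xi(K_I)$, with a fair coin breaking ties, and set

$$g_{j+1}(x)=g_j(x)+s_I\,a\operatorname{dist}(x,\partial I)\qquad(x\in I).$$

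Put $g=g_r$, and let $U$ be the part of $\Sigma$ below the graph of $u+g$. All curves and cores stay within $aL\le L/4$ of height $u$, so they lie in $\Sigma$.

Let $I$ have level $j$, let $x$ be in its middle half, and let $i>j$. Then

$$s_I\big(g_i(x)-g_j(x)\big)\ge\frac{a\ell_j}4-\sum_{k>j}\frac{a\ell_k}2\ge a\ell_j\Big(\frac14-\frac1{14}\Big).$$

A core of level $i$ lies within vertical distance $a\ell_j/64$ of $u+g_i$. Since $\frac14-\frac1{14}-\frac1{64}>\frac18$, all the cores are disjoint. The same inequality shows that $K_I\subset U$ when $s_I=1$, and $K_I\subset V$ when $s_I=-1$.

Each core is determined by $u$ and earlier signs, avoids all earlier cores, and has the fixed area $a\ell_j^2/8$. Hence the variables $\xi(K_I)$ are independent of one another and of $u$, and the signs are independent and fair. Conditionally on all of these, $X$ and $X'$ remain independent Poisson processes outside the cores. Therefore

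$$\xi(U)-\xi(V)=\sum_I|\xi(K_I)|+R,$$

where the contribution $R$ from outside the cores has conditional mean zero. The variance of the whole expression is at most $2BL^2$.

At level $j$, the variable $\xi(K_I)$ is a difference of independent Poisson variables of mean $\mu=Ba\ell_j^2/8\ge1$. Its second moment is $2\mu$ and its fourth moment is $2\mu+12\mu^2\le14\mu^2$. Hölder's inequality gives

$$\mathbb E|\xi(K_I)|\ge(2\mu)^{3/2}/(14\mu^2)^{1/2}\ge\sqrt\mu/2 .$$

Summing over the $L/\ell_j$ intervals at each of the $r$ levels gives a mean of at least $rL\sqrt{Ba/8}/2\ge\sqrt B\,L\,r^{3/4}/6$. Chebyshev's inequality now proves (a) for large $r$.

For (b), at almost every $x$ the slope $g'(x)$ is $a$ times a sum of $r$ independent fair signs. So $\mathbb E|g'(x)|\le1$, and the oscillation of $y-g(x)$ over $F$ has expectation at most $2\operatorname{diam}(F)$. The set $F$ is split only if $u$ lies between the infimum and the supremum of this function. Since $u$ is independent of $g$ and has density $2/L$, (b) follows. ∎

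**Supports of pages.** Take $r=\lceil C_1(A^2B)^{2/3}\rceil$ and $L=64^r$. Choose the absolute constant $C_1$ so that Lemma 2 applies and the bound in (a) exceeds $10^5ABL$. If $L>W$, the theorem is trivial for large $C$. So assume $L\le W$.

Consider the half-open unit squares of the integer grid that meet $[0,W)^2$. Let $\mathcal Q$ be the family of $L\times L$ grid squares that contain at least one of them. Then $|\mathcal Q|\le4W^2$, and each of these unit squares lies in exactly $L^2$ members of $\mathcal Q$.

Define the *support* $\sigma_p$ of page $p$ as the union of those unit squares $e$ such that $p\in\mathcal P(Z,Q)$ for every $Q\in\mathcal Q$ containing $e$. Supports depend only on $Z$. By correctness, every key on page $p$ lies in $\sigma_p$. In particular, at least $n/B=W^2$ pages have nonempty support. We ignore the other pages.

Fix $m=\lfloor W/L\rfloor^2\ge W^2/(4L^2)$ disjoint members of $\mathcal Q$ that form a grid inside the domain, and call them *windows*. For a window $\Sigma$, put

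$$\Phi_\Sigma=\sum_p\operatorname{diam}(\sigma_p\cap\Sigma),$$

where the empty set has diameter zero.

**Lemma 3.** *The average of $\mathbb E\Phi_\Sigma$ over the windows is at most $259AL^2$.*

*Proof.* Write the number of members of $\mathcal Q$ that meet $\sigma_p$ as $L^2(1+e_p)$, where $e_p\ge0$. Each of these queries returns $p$. Summing (1) over $\mathcal Q$ gives

$$\mathbb E\sum_pL^2(1+e_p)\le L^2W^2+4W^2\cdot2AL .$$

The sum has at least $W^2$ terms, so $\mathbb E\sum_pe_p\le8AW^2/L$.

For a window $\Sigma$ that meets $\sigma_p$, write $\operatorname{diam}(\sigma_p\cap\Sigma)=1+\rho_{p,\Sigma}$. We claim that $\sum_\Sigma\rho_{p,\Sigma}\le8Le_p$. Suppose that $\sigma_p$ meets $k$ windows.

- Let $k<8$. If the centres of two unit squares are at distance $\rho<L$, then at least $L^2+L\rho$ members of $\mathcal Q$ contain one of them. So each $\rho_{p,\Sigma}\le Le_p$, and the claim follows.
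- Let $k\ge8$. At least $k/4$ of these windows have the same row parity and the same column parity, and no member of $\mathcal Q$ meets two of those. Thus $e_p\ge k/4-1\ge k/8$. The claim follows from $\rho_{p,\Sigma}\le L$.

Consequently $\mathbb E\sum_{p,\Sigma}\rho_{p,\Sigma}\le64AW^2\le256AL^2m$. Finally, at most $|\mathcal P(Z,\Sigma)|$ supports meet a window $\Sigma$, and this number has expectation at most $L^2+2AL\le3AL^2$. ∎

**Comparing the experiments.** Let $\bar\delta$ be the average of $\delta_\Sigma$ over the windows. By Lemma 3 and Markov's inequality, some window has both $\mathbb E\Phi_\Sigma\le777AL^2$ and $\delta_\Sigma\le3\bar\delta$. Run the construction of Lemma 2 on this window, in either experiment. Let $\chi$ be the number of supports that meet both $U$ and $V$, and consider the event

$$E=\{\xi(U)-\xi(V)\le2B\chi+40ABL\}.$$

In the real experiment, the two inputs have the same supports. The keys of $X$ in $U$ are on pages whose supports meet $U$, and the keys of $X'$ in $V$ are on pages whose supports meet $V$. With $Y=B|\mathcal P(Z,\Sigma)|$, this gives $X(U)+X'(V)\le Y+B\chi$. Hence

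$$\begin{aligned}\xi(U)-\xi(V)&=2\big(X(U)+X'(V)\big)-X(\Sigma)-X'(\Sigma)\\&\le2B\chi+(Y-X(\Sigma))+(Y-X'(\Sigma)).\end{aligned}$$

By (8), $\Pr_{\rm real}(E)\ge0.9$.

In the ideal experiment, the supports are independent of the partition. Lemma 2(b) gives $\mathbb E\chi\le4\,\mathbb E\Phi_\Sigma/L\le3108AL$. So with probability at least $0.9$, the right side of the inequality defining $E$ is below $10^5ABL$. By Lemma 2(a), with probability at least $0.9$ its left side is above $10^5ABL$. Thus $\Pr_{\rm ideal}(E)\le0.2$.

Now (7) gives $\delta_\Sigma\ge0.49$, so $\bar\delta\ge0.16$. By Lemma 1,

$$S\ln2+O(\log n)\ge0.16\,m\ge\frac{0.04\,n}{B\cdot64^{2r}}\ge n\exp(-CB^{2/3}).\qquad∎$$

## 4. Some Implications

We first return to the gap model of Ferragina et al. (2020). The next result covers, among others, their uniform, exponential and gamma gaps.

**Corollary 1.** *Let the gaps be positive and iid, with mean $\mu$ and a finite exponential moment. Let the keys be the partial sums that fall in $[0,n\mu]$, rescaled to $[0,1]$. For every $\gamma\in[0,1)$ there is an index with overhead $(O(1),\gamma)$, no empty slots, and size at most $n/\Lambda_c(B)+O(\log n)$. The constants depend on $\gamma$ and the gap distribution.*

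*Proof.* For $d=1$, the proof of Theorem 2 needs only (3) from the distribution of the keys. We verify it with $m_J=b|J|$.

Take $\mu=1$ and an interval $J$ of length $m\ge1$, before rescaling. Let $R$ be the distance from its left end to the next partial sum. The expected number of partial sums in a unit interval is bounded. So, for a generic gap $g$,

$$\Pr(R>y)\le C\sum_{i\ge0}\Pr(g>y+i)\le Ce^{-cy}.$$

The gaps after that partial sum are iid. If $X(J)\ge m+s$, the first $\lceil m+s\rceil-1$ of them sum to at most $m$. If $X(J)\le m-s$, then either $R>s/2$, or the first $\lfloor m-s\rfloor$ of them sum to more than $m-s/2$. Bernstein's inequality for subexponential variables bounds these probabilities by $C\exp(-c\min(s^2/m,s))$. ∎

For example, $O((1+v)^{1/4})$ extra pages per query reduce the leading term to $O(n/B^3)$ bits, and $O((1+v)^{1/3})$ extra pages reduce it to $O(n/B^4)$. With $O(\sqrt{1+v})$ extra pages it is $ne^{-\Omega(B)}$. In each case, in expectation, a membership query reads $O(1)$ pages and a long scan reads $1+o(1)$ times its output.

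These gains require giving up exact order. The next result applies to the ZM-index and to any other model placed over the same packed layout.

**Corollary 2.** *Suppose that uniform keys are packed into consecutive full pages in sorted order ($d=1$), or in Hilbert or Z-order ($d\ge2$). Then every index with overhead $(A,\gamma)$ has $S\ge cn/B^2-C\log n$.*

*Proof.* Let $\Sigma$ be a run of $k$ consecutive cells in the given order. By (1) there is a constant $t$ such that, with probability at least $0.99$, the predictor returns at most $t$ pages for each of the two end cells.

Suppose this happens and both end cells are nonempty. The two lists then contain the pages of the first and last keys of $\Sigma$. So $X(\Sigma)$ belongs to a set of at most $2Bt^2$ values determined by $Z$.

Consider the event that the lists are short, the end cells are nonempty, and $X(\Sigma)$ is outside this set. Its real probability is zero. Its ideal probability is at least $0.99-2e^{-2}-2Bt^2/\sqrt{kB}$, which exceeds $1/2$ for $k=\lceil CB\rceil$. By (7), $\delta_\Sigma\ge1/4$. Apply Lemma 1 to $\lfloor N/k\rfloor$ disjoint runs. ∎

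Substituting into Theorem 1 also locates the page size at which the index all but disappears.

**Corollary 3.** *Take uniform keys, $d\ge2$, $\gamma=1-1/d$ and large $n$. Let $\tau=(\log n)^{3/2}$ for $d=2$, and $\tau=\log n$ for $d\ge3$. If $B\ge C\tau$ then $S^*=O(\log n)$. If $B\le c\tau$ then $S^*\ge\sqrt n$.*

On the line with classical overhead, a model of $O(\log n)$ bits requires $B=\Omega(\sqrt{n/\log n})$.

Although our definition does not charge for computation, the construction is algorithmic. The layout comes from maximum-flow computations within each tile. The model can be kept as a list of $O(|Z|)$ linear segments, at $O(1)$ words each, and then locating a bucket takes one predecessor search. In Case 1, the same query analysis applies to regions of any shape, with overhead proportional to the number of cells on the boundary of $Q^+$.

## 5. Conclusions

We have determined how small a learned index can be on uniform keys, for every model, layout and dimension. The quadratic law is optimal on the line when only a constant number of extra pages may be read. A second dimension, or a square-root overhead on the line, makes the saving exponential in a power of the page size. In every regime, piecewise linear models attain the optimal order stated in Theorem 1.

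The results are asymptotic. We have not optimised the constants or run experiments, so the gain at practical page sizes remains to be measured. Three further questions are open: whether a balanced layout can be maintained cheaply under updates, whether a constant number of copies of each key can improve the planar exponent $2/3$, and what the optimal size is for data concentrated near a set of lower dimension.
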